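# Constraint Multi-class Positive and Unlabeled Learning from a Random Dictionary: Admissible Constraint Factors and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint multi-class positive and unlabeled learning (CMPU) trains a named entity tagger on text labeled by a dictionary. Its theory assumes independent positive tokens, but a dictionary labels every occurrence of a name or none. We ask how the constraint factor $\lambda$ should depend on the dictionary, and how accurate any tagger can be, when each name is listed with probability $q$ and text is unlimited. Scale the class priors by $\beta$, and let the tagger copy the dictionary on listed names. We prove that CMPU is then consistent exactly when $1-q/2\le\beta\le 2/(2+\lambda)$, so the admissible factors are $\lambda\le 2q/(2-q)$. Inside this window CMPU attains the minimax rate, which we determine up to absolute constants for every word frequency profile, every dimension and every $q\le 9/10$. For $V$ equally frequent words the rate is $(\ln V)/V$, with no margin or realizability assumption. If each name has its own unknown listing probability in $[q_0,1]$, consistency is possible exactly when $q_0\ge 2/3$.

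**Keywords:** Named Entity Recognition, Distant Supervision, Positive and Unlabeled Learning, Minimax Rates

## 1 Introduction

In distantly supervised named entity recognition (DS-NER), labels come from matching text against a dictionary. Matches are mostly correct, while an unmatched token may or may not be an entity. This has led to methods based on positive and unlabeled (PU) learning [2, 3].

Zhang, Cen and Zhang [1] proposed CMPU, which keeps the estimated negative risk above $\lambda$ times the estimated positive risk. They study the constraint factor $\lambda$ and the dictionary size in two separate experiments. Their theorems do not relate the two, and they treat the labeled tokens as independent draws from each entity class. Dictionary labels behave differently: a missing name stays unlabeled however much text is collected.

We therefore ask: *given a dictionary of coverage $q$ and unlimited text, which constraint factors can be used, and can any method do better than CMPU?* Our contributions are as follows.

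- We find the exact set of constraint factors and prior scalings for which CMPU, followed by dictionary lookup, is consistent. With unscaled priors it is inconsistent for every $\lambda>0$. Deflating the priors repairs this exactly when $\lambda\le 2q/(2-q)$.
- We determine the minimax regret for every frequency profile, with no logarithmic gap, and show that a suitably tuned CMPU attains it. One formula gives the realizable rate, the general rate, and the rate of learners that must output a member of the class.
- We find exactly how much uncertainty about the coverage can be tolerated, even when coverage varies from name to name.

## 2 Related Work

### 2.1 Distantly Supervised NER

Peng et al. [2] brought binary PU learning to DS-NER. Zhou et al. [3] used the multi-class PU (MPU) risk and studied dictionary coverage empirically. Zhang et al. [4] treated dictionary bias by causal intervention. The estimation error bound for CMPU in [1] is of square-root type. It requires the negative risk to exceed $\lambda$ times the positive risk by a positive margin, which fails for the classifier that tags nothing and for a perfect classifier. We need no such condition.

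### 2.2 PU Learning

The risk estimators used here descend from [5, 6, 7]. For $n$ independent examples, VC dimension $d$ and labeling probability $q$, Coudray et al. [8] obtain the rate $\sqrt{d/(qn)}$. They also obtain a fast rate, sharp up to a logarithm, when the class contains the Bayes rule and a margin condition holds. Mansouri and Ben-David [9] show that the square-root rate is essentially optimal in agnostic PU learning with a known prior, and that vanishing regret is impossible without the prior. Hsieh et al. [10] reveal a random subset of the ones of a fixed matrix. This is our sampling scheme with equal frequencies, and they prove upper bounds for nuclear-norm classes.

Two earlier ideas are closest to ours. Mielniczuk and Wawrzeńczyk [11] use the labeling status at prediction time and derive the Bayes threshold $1/(2-q)$. The left end of our window corresponds to this threshold. Bousquet and Zhivotovskiy [12] show that a small discount for abstention gives fast agnostic rates. We show that a dictionary supplies a comparable discount without abstention. These works do not give frequency-dependent minimax rates, the range of $\lambda$, or the coverage threshold.

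Our upper bounds use localization [13] and offset symmetrization [14, 15]. The first two terms of our rate have the form familiar from weighted Rademacher sums [16]. The second-moment calculation for a path hidden in a tree follows Arias-Castro et al. [17].

## 3 Methodology

This section defines the dictionary model and the estimator, and states the results.

### 3.1 Learning Setup

The vocabulary consists of words $1,\dots,V$ with frequencies $w_1\ge\dots\ge w_V\ge0$ summing to one. Put $w_j=0$ for $j>V$. Word $j$ has an unknown label $y_j\in\{0,1,\dots,C\}$, where $0$ means "not an entity". An occurrence of $j$ has a feature $x\sim\mu_j$, such as a contextual embedding. The class priors are $\pi_i=\sum_{j:y_j=i}w_j$.

Let $\xi_1,\dots,\xi_V$ be independent Bernoulli$(q)$ variables, with $0<q\le1$. The dictionary is
$$D=\{j: y_j\ne0,\ \xi_j=1\}.$$
The learner sees $D$ and the labels of its words. It knows $q$, and since text is unlimited it also knows all $w_j$ and $\mu_j$.

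A tagger $g$ maps $(j,x)$ to a probability vector on the labels. We use the loss $\ell(p,y)=1-p_y$, which is the mean absolute error of [1] multiplied by $(C+1)/2$. The risk is
$$R(g)=\sum_j w_j\,\mathbb E_{x\sim\mu_j}\ell(g(j,x),y_j).$$

Let $\mathcal H$ be a class of taggers $f(x)$. We assume that the functions $(x,y)\mapsto f(x)_y$ have pseudo-dimension at most $d$, an integer $d\ge1$. That is, the sets $\{(x,y,u):f(x)_y>u\}$ form a family of VC dimension at most $d$. For hard binary classifiers this is the usual VC dimension. The regret of a learner with output $\hat g$ is
$$\operatorname{Reg}(\hat g)=\mathbb E R(\hat g)-\inf_{f\in\mathcal H}R(f).$$
As in [1], the benchmark is the best fully supervised member of $\mathcal H$. It does not consult the dictionary.

We call a method *consistent* if, for every fixed $d$ and $C$, its largest regret over all $\mathcal H$, $(\mu_j)$ and $(y_j)$ has limit superior at most zero as $w_1\to0$.

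**Remark:** Suppose that "Lisbon" is listed and "Porto" is not. Then every occurrence of "Lisbon" is labeled, in all its contexts, and no occurrence of "Porto" is. The only randomness is one coin per name, and the coins of frequent names matter most.

### 3.2 CMPU Learning with Lookup

Let $W_i=\sum_{j\in D,\,y_j=i}w_j$, so that $\mathbb EW_i=q\pi_i$. With unlimited text, the empirical risks of [1] become
$$\hat R^+_{P_i}(f)=\frac1{W_i}\sum_{j\in D,\,y_j=i}w_j\mathbb E_{\mu_j}\ell(f(x),i),\qquad 
\hat R^-_{P_i}(f)=\frac1{W_i}\sum_{j\in D,\,y_j=i}w_j\mathbb E_{\mu_j}\ell(f(x),0),$$
and $R_U^-(f)=\sum_jw_j\mathbb E_{\mu_j}\ell(f(x),0)$. The first two are set to zero if $W_i=0$. Given working priors $\hat\pi_i$ and $\lambda\ge0$,
$$\hat R_{CMPU}(f)=\sum_{i=1}^C\hat\pi_i\hat R^+_{P_i}(f)+\max\Big\{\lambda\sum_{i=1}^C\hat\pi_i\hat R^+_{P_i}(f),\ R_U^-(f)-\sum_{i=1}^C\hat\pi_i\hat R^-_{P_i}(f)\Big\}.\tag{1}$$
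The case $\lambda=0$ is the non-negative estimator of [7]. Replacing the maximum by its second argument gives $\hat R_{MPU}$. We write $\hat f_{CMPU}$ and $\hat f_{MPU}$ for arbitrary minimizers over $\mathcal H$, which we assume exist.

For a fixed scale $\beta>0$, we consider *estimated priors* $\hat\pi_i=\beta W_i/q$ and *true priors* $\hat\pi_i=\beta\pi_i$. The second choice gives the learner extra information. The analysis in [1] uses true priors with $\beta=1$.

Finally, $f^D$ denotes $f$ with *lookup*: it outputs the listed label on words in $D$, and $f(x)$ elsewhere. For fixed $f$, lookup removes on average a fraction $q$ of the errors on entities. Our proofs use this saving to absorb both the fluctuations of (1) and the bias caused by $\beta<1$.

### 3.3 Theoretical Results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. All proofs are in the Appendix. Put $m=d/q$, and for $0<s\le1$ define
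$$\Psi_s=\sum_{j\le m}w_j+\Big(m\sum_{m<j\le m/s^2}w_j^2\Big)^{1/2}+\frac ms\sum_{j>m/s^2}\frac{w_j}{j}.\tag{2}$$
For $s=0$, the middle sum runs over all $j>m$ and the last term is absent. In particular, $\Psi_0\le mw_1+\sqrt{mw_1}\to0$ as $w_1\to0$.

**Theorem 3.1 (Consistency).** *For either choice of priors, $\hat f^D_{CMPU}$ is consistent if and only if*
$$1-\frac q2\ \le\ \beta\ \le\ \frac2{2+\lambda}.\tag{3}$$
*More precisely:*

*(a) Suppose that $1-q/2+\gamma q\le\beta\le 2/(2+\lambda)-\gamma q$ for some $\gamma\ge0$. With estimated priors,*
$$\operatorname{Reg}(\hat f^D_{CMPU})\lesssim\min\{\Psi_0,\ \Psi_q/\gamma\}.$$
*With true priors, the same bound holds with $\max\{d,C\}$ in place of $d$.*

*(b) Suppose that (3) fails. There is $c=c(q,\beta,\lambda)>0$ such that, for all large $V$ and equal frequencies, some binary labeling and some two-element class give regret at least $c$.*

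To judge this rate, define the minimax regret
$$\mathfrak M=\sup_{\mathcal H,(\mu_j)}\ \inf_{\hat g}\ \sup_{(y_j)}\operatorname{Reg}(\hat g).$$
Here $w,q,d$ are fixed, $\mathcal H$ has dimension at most $d$, and the learner may be randomized. Let $\mathfrak M_{\rm real}$ be the same quantity for *realizable* labelings, meaning that some $f\in\mathcal H$ has zero risk. Let $\mathfrak M_{\rm prop}$ be the same quantity for *proper* learners, whose output lies in $\mathcal H$.

**Theorem 3.2 (Minimax regret).** *For every frequency profile and all $d,C\ge1$,*
$$\mathfrak M_{\rm real}\asymp\Psi_1\ \text{ and }\ \mathfrak M\asymp\Psi_q\quad(q\le 9/10),\qquad\quad \mathfrak M_{\rm prop}\asymp\Psi_0\quad(q\le1/2).$$
*The upper bounds hold for all $q\le1$. With $\hat\pi_i=W_i/q$, the first two are attained by $\hat f^D_{MPU}$ and the third by $\hat f_{MPU}$.*

For example, $\lambda\le q/4$ and $\beta=1-q/4$ satisfy Theorem 3.1(a) with $\gamma=1/8$. With these settings and estimated priors, CMPU with lookup is minimax optimal up to an absolute constant, for every $w$, $d$, $C$ and $q\le9/10$.

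Real coverage is unknown and varies between names. Suppose now that the $\xi_j$ are independent Bernoulli$(q^{(j)})$, and that the learner knows only that $0<q_0\le q^{(j)}\le q_1\le1$ for all $j$. Consistency must then hold uniformly over these probabilities.

**Theorem 3.3 (Unknown coverage).** *A consistent method exists if and only if*
$$\gamma:=\frac12-\Big(\frac1{q_0}-\frac1{q_1}\Big)\ge0.$$
*In that case, take $\lambda=0$ and $\hat\pi_i=(1/q_1-\gamma/2)W_i$. Then*
$$\operatorname{Reg}(\hat f^D_{CMPU})\lesssim\min\{\Psi_0,\ \Psi_{q_0}/\gamma\},$$
*where (2) is computed with $m=d/q_0$.*

## 4 Consequences

We report no experiments. This section evaluates the theorems in concrete cases.

### 4.1 Main Rates

Table 1 evaluates (2) for power-law frequencies.

**Table 1.** Minimax rates for $w_j\propto j^{-\alpha}$, with $q\le1/2$, $V\ge2d/q^3$ and $m=d/q$. Constants depend on $\alpha$.

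| Exponent | Realizable | General | Proper |
|---|---|---|---|
| $\alpha=0$ | $\frac d{qV}\ln\frac{qV}d$ | $\frac d{q^2V}\ln\frac{q^3V}d$ | $\sqrt{m/V}$ |
| $0<\alpha<1/2$ | $(m/V)^{1-\alpha}$ | $q^{2\alpha-1}(m/V)^{1-\alpha}$ | $\sqrt{m/V}$ |
| $1/2<\alpha<1$ | $(m/V)^{1-\alpha}$ | $(m/V)^{1-\alpha}$ | $(m/V)^{1-\alpha}$ |
| $\alpha=1$ | $\ln m/\ln V$ | $\ln m/\ln V$ | $\ln m/\ln V$ |

For $\alpha<1/2$, lookup improves the exponent of $V$ over every proper learner. For $\alpha>1/2$, all three rates are set by the mass of the $d/q$ most frequent words.

### 4.2 Impact of Constraint Factor $\lambda$

The window (3) is nonempty exactly when $\lambda\le2q/(2-q)$. For $q=0.2,0.4,0.6,0.8$, this limit is about $0.22,0.50,0.86,1.33$. The value $\lambda=2$ is admissible only for a complete dictionary. This is compatible with [1], where $0.1$ and $0.2$ perform best and $2$ performs poorly, although a worst-case theorem cannot explain particular $F_1$ scores. For $\beta=1$, the proof gives limiting regrets arbitrarily close to $\lambda/(2+\lambda)$.

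### 4.3 Impact of Dictionary Size

Taking $q_1=1$ in Theorem 3.3 gives the threshold $q_0=2/3$. At this threshold $\hat\pi_i=W_i$, and (1) is the ordinary training loss with all unmatched tokens labeled $0$. Naive training followed by lookup is therefore consistent whenever every name is listed with probability at least $2/3$. No method has this property with a smaller constant.

## 5 Conclusion

For a random dictionary, the coverage determines exactly which constraint factors are admissible, and formula (2) gives the minimax regret. CMPU attains this regret with slightly deflated priors and lookup.

Our model assumes a dictionary without false entries, one label per word and a token-level loss. The lower bounds concern the worst class of each dimension, and they do not describe the limit $q\to1$. Ambiguous names and span-level scores remain open.

## Appendix

We fix notation and recall four standard inequalities. Seven lemmas and the proofs of the theorems follow.

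### Basic Notations

For $a\in[0,1]^V$ vanishing on non-entities, put $w(a)=\sum_jw_ja_j$ and $w_D(a)=\sum_jw_j\xi_ja_j$. We omit the argument $f$ when it is clear.

| Notation | Meaning |
|---|---|
| $a^P_j(f)$ | $\mathbf 1\{y_j\neq0\}\,\mathbb E_{\mu_j}[1-f(x)_{y_j}]$, the error on an entity |
| $a^M_j(f)$ | $\mathbf 1\{y_j\ne0\}\,\mathbb E_{\mu_j}f(x)_0$, the probability of missing it |
| $a^\pi_j$ | $\mathbf 1\{y_j\ne0\}$ |
| $\mathcal A$ | $\{a^P(f),a^M(f):f\in\mathcal H\}\cup\{a^\pi\}$ |
| $P,\ M,\ \pi$ | $w(a^P),\ w(a^M),\ w(a^\pi)$ |
| $P_D,\ M_D$ | $w_D(a^P),\ w_D(a^M)$ |
| $N$ | $\sum_{j:y_j=0}w_j\mathbb E_{\mu_j}[1-f(x)_0]$ |
| $H,\ B_s$ | the first and second terms of $\Psi_s$ |
| $\Phi(K)$ | $\sum_jw_j\min\{1,K/j\}$ |

We have $a^M\le a^P\le a^\pi$ coordinatewise, and
$$R(f)=P+N,\qquad R(f^D)=P+N-P_D,\qquad R_U^-(f)=N+\pi-M.\tag{4}$$
Also $\Psi_1=\Phi(m)$, and $\Phi(cK)\ge c\,\Phi(K)$ for $0<c\le1$. Since $m\ge1$, we have $mw_j\le2H$ for $j>m$. For $s>0$,
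$$s\,\Phi(m/s^2)\le\Psi_s\le H+B_s+s\,\Phi(m/s^2),\tag{5}$$
where the first inequality uses Cauchy–Schwarz on the middle range. For $t\ge0$, define
$$Z_t=\sup_{a\in\mathcal A}\max\Big\{0,\ w(a)-(1+t)\frac{w_D(a)}q,\ \frac{w_D(a)}q-(1+t)w(a)\Big\}.$$
This is nonincreasing in $t$.

Below, $\sigma_j$ are independent uniform signs, and $\mathcal S$ is a family of subsets of a finite set with VC dimension at most $d$.

**(F1)** Haussler's bound [18]. For any probability measure $\nu$ and $0<\epsilon\le1$, a subfamily of $\mathcal S$ with pairwise $\nu(S\triangle S')>\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ members.

**(F2)** Dudley's inequality [19, Corollary 2.2.8], combined with (F1). Let $X_S=\sum_{j\in S}\sigma_ju_j$ and $0<\rho\le\|u\|_2$. Then
$$\mathbb E\max|X_S-X_{S'}|\lesssim\rho\sqrt{d\ln(e\|u\|_2/\rho)},$$
where the maximum is over pairs with $\sum_{j\in S\triangle S'}u_j^2\le\rho^2$. In particular, $\mathbb E\max_S|X_S|\lesssim\sqrt d\,\|u\|_2$.

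**(F3)** Le Cam's inequality [20, Lemma 2.3]. Let $A(Q,Q')=\int\sqrt{dQ\,dQ'}$ be the affinity, which is multiplicative over products. Every statistic $g\in[0,1]$ satisfies
$$\mathbb E_Qg+\mathbb E_{Q'}(1-g)\ge A(Q,Q')^2/2.$$
By Hölder's inequality, $A(Q,Q')^2\ge1/\mathbb E_Q(dQ'/dQ)^2$ when $Q'\ll Q$.

**(F4)** Khinchin's inequality [21]. We have $\mathbb E|\sum_j\sigma_ju_j|\ge\|u\|_2/\sqrt2$.

### Lemmas

The first lemma is a form of the localization bounds in [13, 15]. We include a proof for completeness.

**Lemma A.1.** *If the ground set of $\mathcal S$ has $k$ points and $0<\tau\le1$, then*
$$\mathbb E\max_{S\in\mathcal S}\Big[\sum_{j\in S}(\sigma_j-\tau)\Big]_+\lesssim\frac d\tau\ln\Big(e+\frac{k\tau^2}d\Big).$$

*Proof.* Put $r=d/\tau^2$. If $k\le r$, then (F2) gives the bound $\sqrt{dk}\le d/\tau$.

Otherwise, let $\mathcal N$ be a maximal subfamily whose members differ pairwise in more than $r$ points. By (F1), $\ln(1+|\mathcal N|)\lesssim d\ln(ek/r)$. Since $\mathbb Ee^{2\tau(\sigma_j-\tau)}\le1$, Jensen's inequality bounds the expected maximum over $\mathcal N$ by $\ln(1+|\mathcal N|)/(2\tau)$.

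Every $S$ differs from a member of $\mathcal N$ in at most $r$ points. Passing to that member changes the drift by at most $\tau r=d/\tau$. By (F2), the largest change in the random part has expectation $\lesssim\sqrt{dr\ln(ek/r)}\le(d/\tau)\ln(ek/r)$. Adding the three terms proves the lemma. ∎

**Lemma A.2.** *Let $\mathcal S$ have ground set $\{1,\dots,V\}$, let $\xi'$ be an independent copy of $\xi$, and put $\zeta_j=\xi_j-(1+t)\xi'_j$. For $0<t\le s\le1$,*
$$\frac1q\,\mathbb E\max_{S\in\mathcal S}\Big[\sum_{j\in S}w_j\zeta_j\Big]_+\lesssim\frac st\,\Psi_s.$$
*For $t=0$, the left side is $\lesssim\Psi_0$.*

*Proof.* Put $K=m/s^2$. If $t=0$, take $s=0$ and $K=\infty$. The left side is subadditive over the ranges $j\le m$, $m<j\le K$ and $j>K$. Since $\zeta_j\le\xi_j$, the first range contributes at most $H$.

Let $T=\{j:\xi_j\ne\xi_j'\}$, so that $\Pr(j\in T)\le2q$. Given $T$, the differences $\sigma_j=\xi_j-\xi_j'$, $j\in T$, are independent uniform signs. Checking the four values of $(\xi_j,\xi_j')$ gives
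$$\zeta_j\le(1+t/2)\,\mathbf 1\{j\in T\}\,(\sigma_j-\tau),\qquad\tau=\frac t{2+t}.$$
In the second range we drop $\tau$ and apply (F2) given $T$. By Jensen's inequality, the contribution is
$$\lesssim\frac1q\Big(2qd\sum_{m<j\le K}w_j^2\Big)^{1/2}=\sqrt2\,B_s.$$
This completes the case $t=0$.

For the third range, and each integer $n>K$, put
$$G_n=\frac1q\,\mathbb E\max_{S\in\mathcal S}\Big[\sum_{j\in S,\ K<j\le n}\zeta_j\Big]_+.$$
Apply Lemma A.1 on $T\cap(K,n]$, whose expected size is at most $2qn$. Jensen's inequality and $2\tau^2\le s^2$ give
$$G_n\lesssim\frac mt\ln\Big(e+\frac nK\Big)\lesssim\frac{s^2}t\sum_{j\le n}\min\{1,K/j\}.$$
The last step holds because the sum is at least $\int_0^nK(K+x)^{-1}dx=K\ln(1+n/K)$, and $n>K\ge1$.

Finally, for $j>K$ we have $w_j=\sum_{n\ge j}(w_n-w_{n+1})$, with nonnegative terms. By subadditivity, the third range contributes at most
$$\sum_{n>K}(w_n-w_{n+1})G_n\lesssim\frac{s^2}t\,\Phi(K).$$
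By (5), this is at most $(s/t)\Psi_s$. ∎

**Lemma A.3.** *We have $\mathbb EZ_0\lesssim\Psi_0$, and $\mathbb EZ_t\lesssim(s/t)\Psi_s$ for $0<t\le s\le1$.*

*Proof.* Since $\xi$ takes finitely many values, it suffices to treat finite subclasses of $\mathcal H$. Draw $x_j\sim\mu_j$ and uniform $u_j\in[0,1]$, independently of each other and of $\xi,\xi'$. Associate with $a^P(f)$, $a^M(f)$ and $a^\pi$, respectively, the sets
$$\{j:y_j\ne0,\ f(x_j)_{y_j}\le u_j\},\qquad\{j:y_j\ne0,\ f(x_j)_0>u_j\},\qquad\{j:y_j\ne0\}.$$
The set $S_a$ associated with $a$ contains $j$ with probability $a_j$. Therefore
$$\frac{w_D(a)}q-(1+t)w(a)=\frac1q\,\mathbb E\Big[\sum_{j\in S_a}w_j\zeta_j\ \Big|\ \xi\Big].$$
The other deviation has the same form, with $\xi$ and $\xi'$ exchanged in $\zeta$. For fixed $(x_j,u_j)_j$, each of the three families has VC dimension at most $d$. Move the maximum inside the expectation and apply Lemma A.2. ∎

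**Lemma A.4.** *Suppose that $\hat\pi_i=b_iW_i$ with $0\le b_-\le b_i\le b_+$, and that $z\ge0$ satisfies*
$$w(a)\le\big(b_-+\tfrac12\big)w_D(a)+z,\qquad b_+w_D(a)\le\tfrac2{2+\lambda}\,w(a)+z\qquad(a\in\mathcal A).\tag{6}$$
*Put $\hat\pi=\sum_i\hat\pi_i$ and $L(f)=\hat R_{CMPU}(f)+\hat\pi-\pi$. Then every $f\in\mathcal H$ satisfies*
$$R(f^D)-2z\le L(f)\le R(f)+(2+\lambda)z.$$

*Proof.* Let $\hat P=\sum_{j\in D}b_{y_j}w_ja^P_j$, and define $\hat M$ in the same way from $a^M$. Then $\sum_i\hat\pi_i\hat R^+_{P_i}=\hat P$ and $\sum_i\hat\pi_i\hat R^-_{P_i}=\hat\pi-\hat M$. By (4), $L=\max\{L_1,L_2\}$, where
$$L_1=(1+\lambda)\hat P+\hat\pi-\pi,\qquad L_2=\hat R_{MPU}+\hat\pi-\pi=N-M+\hat P+\hat M.\tag{7}$$
Since $M_D\le P_D$,
$$R(f^D)-L_2=P+M-P_D-\hat P-\hat M\le P+M-\big(b_-+\tfrac12\big)(P_D+M_D)\le2z.\tag{8}$$

For the upper bound, put $\bar\beta=2/(2+\lambda)\le1$. By (6), $L_2\le N+P+2z$. Since $P\le\pi$, we also have
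$$L_1\le(1+\lambda)\bar\beta P-(1-\bar\beta)\pi+(2+\lambda)z\le P+(2+\lambda)z.\qquad∎$$

The remaining lemmas serve the lower bounds. From now on, lower-bound instances have $x=j$, labels in $\{0,1\}$, and a class of binary functions. We draw a random member $h$ of the class, and then draw the labels independently given $h$.

Let $g_j=g_j(D)$ be the probability that the learner gives word $j$ a nonzero label, averaged over its internal randomness. Its loss on $j$ is at least $|g_j-y_j|$. Its worst-case regret is at least $\mathbb E[R(\hat g)-R(h)]$.

**Lemma A.5.** *Let $q<1$ and $\Pr(y_j=1\mid h)=\eta_{h(j)}$, where $0\le\eta_0<\eta_1\le1$. Suppose that an integer $k\ge1$ satisfies*
$$\Big(1+\frac{q(\eta_1-\eta_0)^2}{\eta_1(1-q\eta_1)}\Big)^k\le10.\tag{9}$$
*There is a class of VC dimension at most $d$, with a random member $h$, such that for every learner and every $j$,*
$$\Pr(h(j)=0)\ge\frac1{20}\min\Big\{1,\frac{dk}j\Big\},\qquad\mathbb E|g_j-h(j)|\ge\frac1{800}\Pr(h(j)=0).$$

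*Proof.* Take $d$ complete $20$-ary trees. Assign $k$ words to each non-root vertex, in the order $1,2,\dots$, filling each depth of all the trees before the next. Complete the last depth with words of frequency zero.

A member of the class chooses one root-to-leaf path in each tree. It equals $0$ on the words along these paths and $1$ elsewhere. No two words in one tree are shattered: either their vertices never share a path, or every path through one passes through the other. The VC dimension is therefore at most $d$.

Choose the paths independently and uniformly. A word $j$ at depth $l$ has $\Pr(h(j)=0)=20^{-l}$, and $j>dk\,20^{l-1}$ if $l\ge2$. This proves the first inequality.

For a non-root vertex $v$, consider the indicators $\mathbf 1\{j\in D\}$ in its subtree, including $v$. Let $Q$ be their law when the path avoids $v$, and $Q'$ their law when it passes through $v$. The likelihood ratio $\Lambda_v=dQ'/dQ$ satisfies
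$$\Lambda_v=\rho_v\cdot\frac1{20}\sum_{c\text{ child of }v}\Lambda_c,$$
where $\rho_v$ is the likelihood ratio of the $k$ indicators at $v$. At a leaf, $\Lambda_v=\rho_v$.

Under $Q$, the variables $\rho_v$ and $\Lambda_c$ are independent with mean one. The second moment of $\rho_v$ is the left side of (9). Induction from the leaves gives
$$\mathbb E_Q\Lambda_v^2\le10\Big(1+\frac{20-1}{20}\Big)\le20.$$
Hence $A(Q,Q')^2\ge1/20$ by (F3).

Let $j$ lie at $v$, and let $v'$ be a sibling of $v$. Given that the path passes through $v$, or through $v'$, the dictionary has law $Q'\otimes Q\otimes Q''$, or $Q\otimes Q'\otimes Q''$. The law $Q''$ of the remaining indicators is the same in both cases. These two laws have affinity at least $1/20$, and both events have probability $\Pr(h(j)=0)$. By (F3),
$$\mathbb E|g_j-h(j)|\ge\Pr(h(j)=0)\big(\mathbb E[g_j\mid v]+\mathbb E[1-g_j\mid v']\big)\ge\frac{\Pr(h(j)=0)}{800}.\qquad∎$$

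The next two lemmas take $q\le1/2$, a set $J$ of words, and labels with
$$\Pr(y_j=1\mid h)=\tfrac12+\epsilon_j(2h(j)-1)\quad(j\in J),\qquad y_j=h(j)\quad(j\notin J),\tag{10}$$
where $0\le\epsilon_j\le1/4$. For $j\in J$, compare the law of $\mathbf 1\{j\in D\}$ under $h(j)=0$ with its law under $h(j)=1$. The likelihood ratio has second moment
$$1+\frac{4q\epsilon_j^2}{(\frac12+\epsilon_j)\big(1-q(\frac12+\epsilon_j)\big)}\le1+16q\epsilon_j^2.\tag{11}$$

**Lemma A.6.** *Let $J$ be an interval of integers, and let $(\epsilon_j)_{j\in J}$ be nonincreasing with $\sum_J\epsilon_j^2\le2m$. Let $h$ be uniform in the class of binary functions that vanish outside $J$ and are constant on each residue class of $J$ modulo $d$. Under (10), every learner satisfies*
$$\mathbb E|g_j-h(j)|\ge c_0:=e^{-33}/4\qquad(j\in J).$$

*Proof.* Let $G$ be a residue class of $J$. Each $\epsilon_j^2$ with $j\in G$, except the first, is at most the average of the $d$ consecutive terms ending with it. Thus $\sum_G\epsilon_j^2\le1/16+2/q$.

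By (11), the likelihood ratio between the two values of $h$ on $G$ has second moment at most $\exp(16q\sum_G\epsilon_j^2)\le e^{33}$. The indicators outside $G$ are independent of this value and of the indicators in $G$. Apply (F3), with each value having probability $1/2$. ∎

The class in Lemma A.6 has at most $2^d$ members, so its VC dimension is at most $d$.

**Lemma A.7.** *If $\epsilon_j\ge q$ on $J$ in (10), then every learner satisfies*
$$\mathbb E[R(\hat g)-R(h)]\ge\sum_{j\in J}w_j\big(\epsilon_j\,\mathbb E|g_j-h(j)|-2q\Pr(h(j)=0)\big).$$

*Proof.* The excess loss on word $j$ is at least $(h(j)-g_j)(2y_j-1)$. This is nonnegative for $j\notin J$.

For $j\in J$, write $\eta=\Pr(y_j=1\mid h)$. The conditional mean $\mathbb E[2y_j-1\mid h,D]$ equals $1$ if $j\in D$, and $(2\eta-1-q\eta)/(1-q\eta)$ otherwise. If $h(j)=1$, it is at least $2\epsilon_j-q\ge\epsilon_j$. If $h(j)=0$, it is at most $-\epsilon_j+2\cdot\mathbf 1\{j\in D\}$. Multiply by $h(j)-g_j$, take expectations, and use $\Pr(j\in D\mid h)\le q$. ∎

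### Proof of Theorems 3.1, 3.2 and 3.3

**Proof of Theorem 3.1.** Parts (a) and (b) imply the characterization (3).

*Part (a).* The hypothesis forces $\lambda\le2$, $\beta\le1$ and $\gamma\le1/4$. Put
$$t=\frac{\gamma q}2,\qquad b_-=\frac{1+t}q-\frac12,\qquad b_+=\frac{2}{(2+\lambda)(1+t)q}.$$
Then (6) holds with $z=Z_t$. Using $qb_-\le1$ and $(1+t)^{-2}\ge1-2t$, the hypothesis gives
$$(1+t)\,qb_-\le\beta\le\frac{qb_+}{1+t}.\tag{12}$$

With estimated priors, $b_i=\beta/q$ lies in $[b_-,b_+]$. Since $\hat f_{CMPU}$ minimizes $L$, Lemma A.4 yields
$$R(\hat f^D_{CMPU})\le\inf_{\mathcal H}R+6Z_t.$$
Lemma A.3 with $s=q$, together with $Z_t\le Z_0$, proves the bound.

With true priors, let $\tilde\pi_i$ be the point of $[b_-W_i,b_+W_i]$ nearest to $\beta\pi_i$. By (12),
$$\sum_i|\tilde\pi_i-\beta\pi_i|\le\sum_i\Big[\frac{W_i}q-(1+t)\pi_i\Big]_++\sum_i\Big[\pi_i-(1+t)\frac{W_i}q\Big]_+\le2Z_t'.$$
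Here $Z'_t$ is defined like $Z_t$, using the indicators of unions of entity types. These sets have VC dimension at most $C$, so the proof of Lemma A.3 applies with dimension $\max\{d,C\}$.

Replacing $\beta\pi_i$ by $\tilde\pi_i$ changes (1) by at most $(1+\lambda)\,2Z_t'\le6Z_t'$, uniformly in $f$. Lemma A.4 applies to the priors $\tilde\pi_i$. Hence
$$R(\hat f^D_{CMPU})\le\inf_{\mathcal H}R+6Z_t+12Z_t',$$
and the bound follows.

*Part (b).* Take equal frequencies and let $V\to\infty$, rounding the masses below to multiples of $1/V$. For either choice of priors, $\hat\pi_1\to\beta\pi$ in probability, and $W_1>0$ with probability tending to one.

First suppose that $\beta>2/(2+\lambda)$. Choose $\pi$ with $1/((2+\lambda)\beta)<\pi<1/2$, and let $\mathcal H$ consist of the constants $0$ and $1$. Their objectives tend to $(1+\lambda)\beta\pi$ and $[1-\beta\pi]_+$, and the second is strictly smaller. CMPU therefore selects the constant $1$ with probability tending to one. Lookup does not change this classifier, so the regret tends to $1-2\pi>0$.

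In the remaining case, $\beta\le2/(2+\lambda)$ and $\beta<1-q/2$. Choose $u\in(2\beta-1,1-q)$ and $\pi=1/5$. Let $\mathcal H=\{f_0,f_1\}$, where:

- $f_0$ tags no entity, and tags non-entities of mass $2/5$;
- $f_1$ tags every entity, and tags non-entities of mass $(2+u)/5$.

Since $\lambda\beta<2$, their objectives tend to $(2+\beta)/5$ and $(3+u-\beta)/5$. The first is strictly smaller, so CMPU selects $f_0$ with probability tending to one. However, $R(f_0^D)\to(3-q)/5$ in probability, while $R(f_1)\to(2+u)/5$. The limiting regret is at least $(1-q-u)/5>0$. ∎

**Proof of Theorem 3.2.**

*Upper bounds.* Take $\hat\pi_i=W_i/q$ and write $\hat f=\hat f_{MPU}$. Then $\hat P=P_D/q$ and $\hat M=M_D/q$, and $\hat f$ minimizes $L_2$ in (7). For fixed $f$ we have $\mathbb EL_2(f)=R(f)$, so $\mathbb EL_2(\hat f)\le\inf_{\mathcal H}R$. By (7), and by (8) with $b_-=1/q$,
$$R(\hat f)\le L_2(\hat f)+2Z_0,\qquad R(\hat f^D)\le L_2(\hat f)+2Z_{q/2}.$$
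Lemma A.3 gives the bounds $\Psi_0$ and $\Psi_q$.

In the realizable case, a classifier of zero risk has $L_2=0$, so $L_2(\hat f)\le0$. Put $Z=Z_{1/2}$. At $\hat f$,
$$N+\hat P+\hat M\le M\le\tfrac32\hat M+Z.$$
Since $\hat M\le\hat P$, this gives $N+\hat P/2\le Z$. Therefore
$$R(\hat f^D)\le N+P\le N+\tfrac32\hat P+Z\le4Z.$$
Lemma A.3 with $s=1$ gives the bound $\Psi_1$.

*Realizable lower bound.* Apply Lemma A.5 with $\eta_0=0$, $\eta_1=1$ and $k=\lfloor9/(10q)\rfloor\asymp1/q$. Condition (9) reads $(1-q)^{-k}\le10$. It holds because convexity gives $-\ln(1-q)\le(10q/9)\ln10$ for $q\le9/10$. Here $y=h$, so
$$\mathfrak M_{\rm real}\ge\frac{\Phi(dk)}{16000}\gtrsim\Psi_1\ge H.\tag{13}$$
Both $\mathfrak M$ and $\mathfrak M_{\rm prop}$ are at least $\mathfrak M_{\rm real}$.

*An instance for the middle term.* We use the following construction for $s=0$ with $q\le1/2$, and for $s=q$ with $q\le1/4$. If $B_s\le2H$, then (13) already gives $B_s\lesssim\mathfrak M_{\rm real}$. Otherwise, let $J$ be the set of words in the middle sum of (2), and put
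$$e_j=\frac{mw_j}{B_s}\le1,\qquad\epsilon_j=\max\{s,e_j/4\}\qquad(j\in J).$$
Then $\sum_Je_j^2=m$, $\sum_Jw_je_j=B_s$ and $s^2|J|\le m$. Hence $\sum_J\epsilon_j^2\le2m$. Lemma A.6 gives an instance in which every learner satisfies
$$\sum_{j\in J}w_j\epsilon_j\,\mathbb E|g_j-h(j)|\ge\frac{c_0B_s}4.\tag{14}$$

*General lower bound.* The inequality $mw_j\le2H$ for $j>m$ gives $B_q\le2H/q$, and hence $\Psi_q\le3\Psi_1/q$. So (13) suffices when $q\ge10^{-4}$.

Let $q<10^{-4}$. Put $\epsilon=2400q\le1/4$ and $k=\lfloor1/(8q\epsilon^2)\rfloor\asymp q^{-3}$. Take $\eta_0=\frac12-\epsilon$ and $\eta_1=\frac12+\epsilon$. By (11), the left side of (9) is at most $e^2<10$. Lemmas A.5 and A.7, with $J$ the whole vocabulary, give
$$\mathfrak M\ge\Big(\frac\epsilon{800}-2q\Big)\sum_jw_j\Pr(h(j)=0)\ge\frac{q\,\Phi(dk)}{20}\gtrsim q\,\Phi(m/q^2).\tag{15}$$
If $B_q>2H$, then (14) with $s=q$ and Lemma A.7 give
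$$\mathfrak M\ge\frac{c_0B_q}4-2q\,\Phi(m/q^2).$$
Together with (15), this shows that $B_q\lesssim\mathfrak M$. Now (5), (13) and (15) yield $\Psi_q\lesssim\mathfrak M$.

*Proper lower bound.* By (13), it remains to prove $B_0\lesssim\mathfrak M_{\rm prop}$ when $B_0>2H$. For a set $G$ of words, write
$$Y_G=\sum_{j\in G}w_j(2y_j-1),\qquad\|w_G\|^2=\sum_{j\in G}w_j^2.$$

First use the instance (14) with $s=0$. A proper output $\hat h$ is constant on each residue class $G$ of $J$, and
$$R(\hat h)-R(h)=\sum_G\mathbf 1\{\hat h_G\ne h_G\}\,(2h_G-1)Y_G.$$
The variable $(2h_G-1)Y_G$ has mean $2\sum_Gw_j\epsilon_j$ and standard deviation at most $\|w_G\|$. By Cauchy–Schwarz, $\sum_G\|w_G\|\le\sqrt q\,B_0$. Replacing each variable by its mean and using (14), we obtain
$$\mathfrak M_{\rm prop}\ge\frac{c_0B_0}2-\sqrt q\,B_0.\tag{16}$$

Next let $G$ range over the $d$ residue classes of the whole vocabulary. Let $\mathcal H$ consist of the binary functions constant on each class, and let the labels be independent fair coins. Then
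$$R(\hat h)-\min_{\mathcal H}R=\frac12\sum_G\big(|Y_G|-(2\hat h_G-1)Y_G\big).$$
The variables $\mathbb E[2y_j-1\mid D]$ are independent and centered, with variance $q/(2-q)\le1/3$. Thus $\mathbb E[(2\hat h_G-1)Y_G]\le\|w_G\|/\sqrt3$, whereas $\mathbb E|Y_G|\ge\|w_G\|/\sqrt2$ by (F4).

Each $w_j^2$ is at least the average of the $d$ consecutive terms starting with it. Therefore $\|w_G\|^2\ge d^{-1}\sum_{j>m}w_j^2$ for every $G$, and
$$\mathfrak M_{\rm prop}\gtrsim\sum_G\|w_G\|\ge\sqrt q\,B_0.$$
Combining this with (16) gives $B_0\lesssim\mathfrak M_{\rm prop}$. ∎

**Proof of Theorem 3.3.**

*Sufficiency.* Let $\gamma\ge0$, and put $b=1/q_1-\gamma/2$ and $t=\gamma q_0/2$. Then
$$b+\frac12=\frac{1+t}{q_0},\qquad bq_1\le1-t\le\frac1{1+t}.$$
Using one uniform variable per word, couple $D$ with dictionaries $D^0\subseteq D\subseteq D^1$ of constant coverages $q_0$ and $q_1$. Let $\xi^0,\xi^1$ be their indicators and $Z^0_t,Z^1_t$ their deviations.

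Since $w_{D^0}(a)\le w_D(a)\le w_{D^1}(a)$, condition (6) holds with $\lambda=0$, $b_-=b_+=b$ and $z=Z_t^0+Z_t^1$. Lemma A.4 bounds the regret by $4\,\mathbb E(Z_t^0+Z_t^1)$.

The deviation $Z_t$ is a convex function of the vector $\xi/q$, and $\mathbb E[\xi^0/q_0\mid\xi^1]=\xi^1/q_1$. Jensen's inequality gives $\mathbb EZ^1_t\le\mathbb EZ^0_t$. Lemma A.3 at coverage $q_0$ now proves the bound.

*Necessity.* Let $\gamma<0$. Then $q_0<1$ and $q_0/(2-q_0)<q_1/2$, so we can choose
$$\frac{q_0}{2-q_0}<p<\min\Big\{\frac{q_1}2,\,q_0\Big\}.$$
Let $\mathcal H$ consist of the constants $0$ and $1$. In scenario $i\in\{0,1\}$, the coverage is $q_i$ and the labels are independent Bernoulli$(\eta_i)$, with $\eta_i=p/q_i$.

In both scenarios, each word is listed independently with probability $p$. Hence $\theta=\sum_jw_j\mathbb E[g_j\mid j\notin D]$ is the same in both. In scenario $i$, the learner's expected risk is at least
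$$\theta(1-\eta_i)+(1-\theta)(\eta_i-p).$$
Compare with the constant $1$ in scenario $0$, and with the constant $0$ in scenario $1$. The worst-case regret is at least
$$\max\big\{(1-\theta)(2\eta_0-1-p),\ \ \theta(1-2\eta_1)-(1-\theta)p\big\}.$$
By the choice of $p$, both $2\eta_0-1-p$ and $1-2\eta_1$ are positive. This maximum is therefore positive and continuous on $0\le\theta\le1$. Its minimum is a positive constant that does not depend on $w$, so no method is consistent. ∎
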